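# Beyond Submodularity: Why Do Creator Groups Lose at Most a Factor $K+1$?

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the welfare guarantee for top-$K$ recommendation when content creators act in groups. Yu, Yao, and Pan (2025) showed that engagement rewards give a Price of Anarchy (PoA) of at most $K+1$, provided that user attention is constant and the matching temperature is at least $1$. Their proof establishes submodularity of welfare and then minimizes a function of $K$ variables. We give a short proof that needs neither step, using only the inequality $e^z\ge 1+z$ and a count of positions in a ranking. The same proof covers every non-increasing attention profile. We also show that the constant $K+1$ cannot be lowered at any fixed temperature, and we give a direct proof of the companion bound PoA $\le 2$ in the binary case.

## 1. Introduction

Many creators on online platforms work for agencies, which choose content for their members in order to maximize joint revenue. Users may pay for this coordination: an agency that already holds all the exposure to an audience has little reason to serve it well. Yu et al. (2025) studied this problem in the Content Creator Competition ($C^3$) game. They found that exposure rewards permit an unbounded PoA. Their main guarantee, Theorem 5.4 of that paper, is that engagement rewards keep the PoA at most $K+1$, however the creators are grouped.

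Their proof, the only earlier one we know of, compares a group's revenue with its marginal contribution to welfare. It first proves submodularity of welfare in six cases and extends it from single creators to sets. It then shows that each group earns at least $1/K$ of its marginal contribution. This second part minimizes a ratio in $K$ variables through two reductions to boundary values, the AM–GM inequality, and a derivative analysis of two auxiliary functions. A telescoping sum joins the two parts.

We show that marginal contributions can be avoided altogether. Under constant attention, every displayed creator earns at least $1/K$ of its own relevance score, and this takes one line to verify. The remaining question is which creators are displayed when a group deviates to its part of an optimal profile. For instance, let $K=5$ and take the creator that a user ranks second in the optimum. If its score beats the fourth item on the user's current list, then after the deviation it trails at most one teammate and three outsiders, so it is displayed and paid. Otherwise, the fourth item already gives the user at least as much. Pairing the two lists in opposite orders uses each current item exactly once, and the bound $K+1$ follows.

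This argument proves the full theorem, for all group partitions, coarse correlated equilibria, and tie-breaking rules. It also removes the assumption of constant attention. Independently of it, we construct instances whose PoA approaches $K+1$ and reprove the bound for binary scores.

## 2. Related Work

The PoA was introduced by Koutsoupias & Papadimitriou (1999). Vetta (2002) bounded it for games with submodular welfare in which players earn at least their marginal contributions, and Bachrach et al. (2012) studied relaxations of that condition. Yao et al. (2023a) introduced the $C^3$ model and used submodularity to analyze individual creators under a log-sum-exp user utility. Yu et al. (2025) carried this approach over to groups and to the utility considered here. Like both papers, we finish with the standard smoothness argument of Roughgarden (2015). Our contribution is the derivation of the smoothness inequality.

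Comparing two sorted lists in opposite orders is a classical device, familiar from bitonic merging (Batcher, 1968). The use closest to ours is in the analysis of multi-unit auctions, where a deviation is measured against the $j$-th lowest winning bid (Syrgkanis & Tardos, 2013; de Keijzer et al., 2013). We borrow that idea, treating a group as a bidder and its relevance scores as bids. Our lower bound follows the usual pattern of players crowding onto one valuable resource, as in covering games (Gairing, 2009) and the Trend vs. Niche game (Yao et al., 2023b). We combine it with the softmax dilution used in the lower bound of Yu et al. (2025). None of our proofs relies on a result from these works.

## 3. Preliminary

We use the model of Yu et al. (2025). An instance $\mathcal G$ of the $C^3$ game with engagement rewards has the following components.

1. **Basic setups:** Users $x$ are drawn from a finitely supported distribution $\mathcal X$. Each creator $i\in[n]$ chooses content $s_i\in\mathcal S_i$, and $s=(s_1,\dots,s_n)$ is the resulting profile. The score of creator $i$ for user $x$ is $\sigma(s_i,x)\in[0,1]$.

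2. **Matching probability:** For each user, the platform ranks creators by non-increasing score and *displays* the first $K$, where $1\le K\le n$. Ties may be broken by any rule, deterministic or random. If $T$ is the displayed set and $\beta>0$ is the temperature, then
$$P_i(s,x)=\mathbb I\{i\in T\}\,\frac{e^{\sigma(s_i,x)/\beta}}{\sum_{j\in T}e^{\sigma(s_j,x)/\beta}}.$$

3. **User utility and user welfare:** Given attention scores $1\ge r_1\ge\dots\ge r_K\ge0$, let
$$\pi(s,x)=\sum_{k=1}^K r_k\,\sigma_{(k)},\qquad W(s)=\mathbb E_{x\sim\mathcal X}[\pi(s,x)],$$
where $\sigma_{(k)}$ is the $k$-th highest score for $x$ under $s$.

4. **Creator utility:** Creator $i$ earns $u_i(s,x)=\pi(s,x)P_i(s,x)\ge0$ from user $x$.

5. **Group utility:** The creators are partitioned into groups $\mathcal C_1,\dots,\mathcal C_L$. Group $\ell$ chooses $s_\ell=(s_i)_{i\in\mathcal C_\ell}$ and earns $Q_\ell(s,x)=\sum_{i\in\mathcal C_\ell}u_i(s,x)$ from user $x$. Its utility $Q_\ell(s)$ is the expectation of this amount over users and tie-breaking.

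Since the matching probabilities sum to one,
$$\sum_{\ell=1}^L Q_\ell(s)=W(s).\tag{1}$$

## 4. General Case and PoA

We first recall the equilibrium notion and the measure of inefficiency.

**Definition 4.1** (GCCE). A distribution $\alpha$ over profiles is a group coarse correlated equilibrium if, for all groups $\ell$ and all deviations $s'_\ell$,
$$\mathbb E_{s\sim\alpha}[Q_\ell(s'_\ell,s_{-\ell})]\le\mathbb E_{s\sim\alpha}[Q_\ell(s)].\tag{2}$$

**Definition 4.2** (PoA under GCCE). We set
$$\mathrm{PoA}(\mathcal G)=\frac{\sup_s W(s)}{\inf_\alpha\mathbb E_{s\sim\alpha}[W(s)]},$$
where $\alpha$ ranges over the GCCEs of all partitions of the creators.

The case $r_1=\dots=r_K=1$ of the next statement is Theorem 5.4 of Yu et al. (2025).

**Theorem 4.3** (PoA under engagement reward). *Let $\beta\ge1$ and $1\le K\le n$, and let the attention scores be non-increasing. For every partition, every GCCE $\alpha$, and every profile $s^*$,*
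$$W(s^*)\le(K+1)\,\mathbb E_{s\sim\alpha}[W(s)].$$
*In particular, $\mathrm{PoA}(\mathcal G)\le K+1$.*

The proof is in Appendix A.1. It explains the two terms of the bound. The $k$-th best item of $s^*$ is either no better than the $k$-th worst item currently displayed, or it is displayed once its group deviates. Items of the first kind are covered by current welfare, which accounts for the $1$. Items of the second kind are worth at most $K$ times the revenue they would bring, which accounts for the $K$.

Yu et al. (2025, Theorem 5.5) gave the lower bound $1+(K-1)e^{-1/\beta}$ under constant attention. We next close the gap between this value and $K+1$.

**Theorem 4.4** (Lower Bound). *Fix $K\ge1$, $\beta\ge1$, and attention scores with $r_1>0$. For every $n>K$ and $\varepsilon\in(0,1]$, there is an instance with $n$ creators and uniformly random tie-breaking such that*
$$\mathrm{PoA}(\mathcal G)\ge1+\Big(1-\frac Kn\Big)\Big(1+(K-1)e^{-\varepsilon/\beta}\Big).$$

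The instance is given in Appendix A.2. All creators crowd onto one user. A creator who moves to an unserved user shares the resulting reward with $K-1$ irrelevant items, and keeps only about $1/K$ of it when scores are small. Letting $n\to\infty$ and $\varepsilon\to0$ shows that the supremum of the PoA over instances is exactly $K+1$, for each such $K$, $\beta$, and attention profile.

Finally, we recover Proposition 5.6 of Yu et al. (2025). As in that paper, $\beta\to0$ denotes the limiting game, in which $P_i$ is uniform over the displayed creators of highest score.

**Proposition 4.5** (PoA under binary $\sigma$). *If $\beta\to0$ and all relevance and attention scores lie in $\{0,1\}$, then $\mathrm{PoA}(\mathcal G)\le2$.*

The proof is in Appendix A.3. Here no creator earns more than its score, so outsiders can capture only a limited part of the utility available after a group deviates.

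## 5. Conclusion

The $K+1$ guarantee for engagement rewards follows from two elementary facts. A displayed creator earns a definite fraction of its score, and an optimal item that beats its counterpart in the reversed current list is displayed after its group deviates. These facts hold for any non-increasing attention profile and give the best possible constant.

## Impact Statement

This work simplifies and sharpens the analysis of an existing model. It uses no data and proposes no new mechanism.

# Appendix

## A. Proofs for Section 4

Given profiles $s$ and $s^*$, we write $s^{\ell}=(s^*_\ell,s_{-\ell})$ for the profile in which group $\ell$ alone switches to $s^*$.

### A.1. Proof for Theorem 4.3

*Proof.* **Step 1: the reward of a displayed creator.** In any profile, suppose creator $i$ is displayed to user $x$ with score $v$, and let $M$ be the highest score for $x$. The user's utility is at least $r_1M$, and the softmax denominator is at most $Ke^{M/\beta}$. Using $e^z\ge1+z$ and $v\le M\le1\le\beta$, the creator's reward from $x$ satisfies
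$$K u_i\ \ge\ r_1Me^{-(M-v)/\beta}\ \ge\ r_1\Big(M-\frac M\beta(M-v)\Big)\ \ge\ r_1v.\tag{3}$$

**Step 2: pairing the two lists.** Fix $s$, $s^*$, a user $x$, and the outcomes of all tie-breaking. Let $a_1\ge\dots\ge a_K$ and $b_1\ge\dots\ge b_K$ be the displayed scores under $s$ and $s^*$, respectively.

For $k\in[K]$, position $k$ under $s^*$ is held by the $t$-th ranked member of some group $\ell_k$, where $t\le k$. Let $i_k$ be the $t$-th ranked member of that group under $s^{\ell_k}$. (Without ties, this is the same creator.) The group plays the same actions in $s^*$ and $s^{\ell_k}$, so $i_k$ has score $b_k$ under $s^{\ell_k}$. Different values of $k$ give different pairs $(\ell_k,t)$, so $i_1,\dots,i_K$ are distinct.

We claim that
$$r_kb_k\ \le\ r_ka_{K+1-k}+K\,u_{i_k}(s^{\ell_k},x).\tag{4}$$
This is immediate if $b_k\le a_{K+1-k}$. Otherwise, at most $K-k$ creators have score at least $b_k$ under $s$. Under $s^{\ell_k}$, creator $i_k$ therefore trails at most $K-k$ outsiders and at most $k-1$ teammates. Hence it is displayed, and (3) gives $Ku_{i_k}(s^{\ell_k},x)\ge r_1b_k\ge r_kb_k$. This proves (4).

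We also have $\sum_k r_ka_{K+1-k}\le\sum_k r_ka_k=\pi(s,x)$. For constant attention this is an equality, and in general the difference is $\frac12\sum_k(r_k-r_{K+1-k})(a_k-a_{K+1-k})\ge0$. Since the $i_k$ are distinct and rewards are nonnegative, summing (4) over $k$ yields
$$\pi(s^*,x)\ \le\ \pi(s,x)+K\sum_{\ell=1}^LQ_\ell(s^\ell,x).\tag{5}$$

**Step 3: averaging.** Take expectations in (5) over tie-breaking, $x\sim\mathcal X$, and $s\sim\alpha$. By (2) and then (1),
$$W(s^*)\ \le\ \mathbb E[W(s)]+K\sum_\ell\mathbb E[Q_\ell(s^\ell)]\ \le\ \mathbb E[W(s)]+K\sum_\ell\mathbb E[Q_\ell(s)]\ =\ (K+1)\,\mathbb E[W(s)].\qquad\square$$

### A.2. Proof for Theorem 4.4

*Proof.* Put
$$m=n-K,\qquad R=\sum_{k=1}^Kr_k,\qquad D=1+(K-1)e^{-\varepsilon/\beta}.$$
The users are orthonormal vectors $e_0,\dots,e_m$. Their probabilities satisfy $p_j=p_0RD/(nr_1)$ for $j\ge1$, with $p_0$ chosen so that the total is one. Every creator forms its own group and has action set $\{\varepsilon e_0,\dots,\varepsilon e_m\}$. Scores are inner products.

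Let $s$ be the profile in which everyone plays $\varepsilon e_0$. Then $W(s)=p_0R\varepsilon$, and by symmetry each creator earns $W(s)/n$.

Suppose one creator switches to $\varepsilon e_j$ with $j\ge1$. It is no longer displayed to $e_0$, because $n-1\ge K$ creators outrank it. User $e_j$ now has utility $r_1\varepsilon$ and is matched to the deviator with probability $e^{\varepsilon/\beta}/(e^{\varepsilon/\beta}+K-1)=1/D$. All remaining users have utility zero. The deviator thus earns $p_jr_1\varepsilon/D=W(s)/n$. Hence $s$ is a pure Nash equilibrium, and so a GCCE.

Let $s^*$ keep $K$ creators at $\varepsilon e_0$ and place one at each of $\varepsilon e_1,\dots,\varepsilon e_m$. Then
$$\frac{W(s^*)}{W(s)}=\frac{p_0R\varepsilon+m\,p_1r_1\varepsilon}{p_0R\varepsilon}=1+\frac mn\,D.\qquad\square$$

### A.3. Proof for Proposition 4.5

*Proof.* Fix a user $x$ and let $\tau=r_1+\dots+r_K\le K$. If $N$ creators have score $1$, the user's utility is $\min(\tau,N)$. For $N\ge1$, this amount is split equally among the $\min(K,N)$ displayed creators of score $1$. For $N=0$, all rewards vanish. Thus no creator earns more from $x$ than its score.

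We claim that, for all profiles $s$ and $s^*$,
$$\pi(s^*,x)\le\pi(s,x)+\sum_\ell Q_\ell(s^\ell,x).\tag{6}$$
Let $A$ be the number of creators with score $1$ under $s$. If $A\ge\tau$, then $\pi(s,x)=\tau\ge\pi(s^*,x)$ and (6) holds.

Suppose that $A<\tau$. Under $s^\ell$, let $h_\ell$ members of group $\ell$ and $A_\ell\le A$ outsiders have score $1$. The outsiders together earn at most $A_\ell$, so
$$Q_\ell(s^\ell,x)\ge\min(\tau,h_\ell+A_\ell)-A_\ell\ge\min(\tau-A,h_\ell).$$
Exactly $B=\sum_\ell h_\ell$ creators have score $1$ under $s^*$. Therefore
$$\sum_\ell Q_\ell(s^\ell,x)\ge\min(\tau-A,B)\ge\min(\tau,B)-A=\pi(s^*,x)-\pi(s,x),$$
which proves (6). Averaging as in Step 3 of Appendix A.1 gives $W(s^*)\le2\,\mathbb E_{s\sim\alpha}[W(s)]$ for every GCCE $\alpha$. $\square$
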